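# Improved prediction with exact coverage for a multivariate normal distribution with unknown mean and variance

Claude

*Autonomous unpublished manuscript*

**Abstract** For a $d$-dimensional normal distribution with unknown mean and unknown scalar variance, the best invariant predictive density for one future observation is a Student density. Its highest density regions have exactly their nominal coverage. We show that, for every sample size $n\ge2$, its Kullback–Leibler risk can be improved without loss of coverage if and only if $d\ge3$. When $d\le2$, every dominating predictive density undercovers at some level and some mean, whatever the variance, and its integrated risk gain is bounded by its integrated coverage deficit. When $d\ge3$, Kato's shrinkage density undercovers at each fixed level once the noncentrality is large. We construct another dominating density whose highest density regions have exact coverage at all levels and are never larger than the Student regions.

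**Keywords** Admissibility · Calibration · Highest density region · Kullback–Leibler divergence · Multivariate t-distribution · Rearrangement · Shrinkage

## 1 Introduction

Suppose that $X_1,\dots,X_n,Y$ are independent with common distribution $N_d(\mu,\sigma^2I_d)$, where $n\ge2$ and both $\mu$ and $\sigma$ are unknown. A predictive density $\hat p(y|x_{(n)})$ for $Y$, based on $X_{(n)}=(X_1,\dots,X_n)$, has Kullback–Leibler risk

$$R\{(\mu,\sigma),\hat p\}=E_{\mu,\sigma}\log\frac{p(Y|\mu,\sigma)}{\hat p(Y|X_{(n)})}.$$

The standard choice is the Student density $\hat p_R$, which is Bayes against the right invariant prior $1/\sigma$. It is best invariant and minimax (Liang and Barron 2004). It is also calibrated: its highest density region of predictive probability $\alpha$ contains $Y$ with probability $\alpha$ under every $(\mu,\sigma)$. See Severini et al. (2002) and Lawless and Fredette (2005) for this property, and Datta et al. (2000) for its asymptotic counterpart.

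Kato (2009), extending the known variance result of Komaki (2001), proved that for $d\ge3$ the Bayesian predictive density $\hat p_{LT}$ based on the prior $\|\mu\|^{-(d-2)}\sigma^{-1}$ dominates $\hat p_R$. Further improvements for $d\ge3$ were given by Boisbunon and Maruyama (2014) and Fourdrinier et al. (2019). The restriction on $d$ turned out not to be essential. Komaki (2007) found asymptotic improvements in lower dimension, and Boisbunon and Maruyama (2014) found exact ones for $d=1,2$ when $n=2$.

These results compare risks only. A user of $\hat p_R$ also relies on its probability statements, and it is a common principle that forecasts should be sharpened subject to calibration (Gneiting et al. 2007). We therefore ask whether $\hat p_R$ can be improved while its coverage is kept.

In the present paper, we show that this is possible exactly under Kato's condition $d\ge3$. For $d\le2$ we prove an inequality that bounds the risk gain of any dominating density by its loss of coverage. In particular, the low-dimensional improvements of Boisbunon and Maruyama must undercover. For $d\ge3$ we show that $\hat p_{LT}$ itself undercovers slightly, and we construct a dominating density with exact coverage at all levels.

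The closest earlier results concern regions at a single level, judged by volume. The usual confidence set for $\mu$ is admissible for $d\le2$, by Joshi (1969) for known variance and by Leeb and Kabaila (2017) for unknown variance. Like the latter authors, we use the method of Blyth (1951) with priors that truncate $\sigma$ from above. Their theorem does not settle our question, since a smaller Kullback–Leibler risk does not imply a smaller region at a given level. Our construction obtains exact coverage by conditioning on the sufficient statistic of all $n+1$ vectors, a device of Faulkenberry (1973) that Hoff (2023) used to minimize prior expected volume. The idea of displacing each acceptance region by a Stein-type amount comes from the confidence sets of Tseng and Brown (1997).

Section 2 states the results and examines the coverage of $\hat p_{LT}$. Section 3 proves the inequality for $d\le2$ by a rearrangement argument, and Sect. 4 verifies the construction for $d\ge3$. Only one-step prediction is considered.

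## 2 Main results

### 2.1 Coverage of the invariant and shrinkage predictive densities

Put $k=(n-1)d$ and $N=nd$. Let $\bar x$ be the sample mean and $s^2=\sum_j\|x_j-\bar x\|^2$, and let $\bar x_{n+1}$ and $s_{n+1}^2$ be the same statistics for $(x_{(n)},y)$. We ignore the null set $s=0$. Define

$$t=\sqrt{\frac n{n+1}}\,\frac{y-\bar x}{s},\qquad u=\sqrt{n(n+1)}\,\frac{\bar x}{s},\qquad \xi=\sqrt{n(n+1)}\,\frac{\bar x_{n+1}}{s_{n+1}},$$

and $\rho=(1+\|t\|^2)^{1/2}$. Then

$$\bar x_{n+1}=\bar x+\frac{st}{\sqrt{n(n+1)}},\qquad s_{n+1}=s\rho,\qquad \xi=\frac{u+t}{\rho}.\tag{1}$$

Under every $(\mu,\sigma)$, the vector $t$ has density $q(t)\propto\rho^{-N}$, and by Basu's theorem it is independent of $\xi$. Let $F$ and $f$ be the distribution function and density of $\|t\|$, and let $c_\alpha=F^{-1}(\alpha)$. We write $\omega=t/\|t\|$, and $E_\omega$ for the uniform average over $\omega$. Radial functions such as $q$ and $\rho$ are also written as functions of the radius.

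A predictive density corresponds to a density $p(t)=p(t|x_{(n)})$, and $\hat p_R$ corresponds to $q$. The risk gain of $\hat p$ is

$$\Delta(\mu,\sigma)=R\{(\mu,\sigma),\hat p_R\}-R\{(\mu,\sigma),\hat p\}=E_{\mu,\sigma}\log(p/q).$$

**Definition 1** A *level function* of $\hat p$ is a measurable function $U(y|x_{(n)})\in[0,1]$ such that, for each $x_{(n)}$,

- $U$ is uniformly distributed under $\hat p(\cdot|x_{(n)})$,
- $\hat p(y|x_{(n)})>\hat p(y'|x_{(n)})$ implies $U(y|x_{(n)})\le U(y'|x_{(n)})$.

We call $\hat p$ *conservative* if it has a level function with $P_{\mu,\sigma}(U\le\alpha)\ge\alpha$ for all $\alpha\in(0,1)$ and all $(\mu,\sigma)$. We call it *calibrated* if equality always holds.

Thus $\{y:U\le\alpha\}$ is a highest density region of predictive probability $\alpha$, with ties broken in any way. The density $\hat p_R$ is calibrated, with $U=F(\|t\|)$. The next theorem shows that $\hat p_{LT}$ is not conservative.

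**Theorem 1** *Let $d\ge3$, $n\ge2$ and $\alpha\in(0,1)$ be fixed. For $\hat p_{LT}$, as $\lambda=\|\mu\|^2/\sigma^2\to\infty$,*

$$P_{\mu,\sigma}(U\le\alpha)=\alpha-\frac{(d-2)^2\,c_\alpha f(c_\alpha)}{d^2n^2(n+1)\,\lambda}+o(\lambda^{-1}).$$

*Proof* Let $I_j$ be the distribution function of $Beta(d/2-1,j/2)$. By Kato (2009, Sect. 3.2),

$$p(t)=q(t)\,m(t)\,\frac{I_N\{\|\xi\|^2/(n+\|\xi\|^2)\}}{I_k\{\|u\|^2/(n+1+\|u\|^2)\}},\qquad m(t)=\frac{\|u\|^{d-2}}{\|u+t\|^{d-2}}.$$

The factor $I_N$ is at most $C\min(1,\|\xi\|^{d-2})$, and $\|u\|\le\|u+t\|+\rho$. Hence $p\le Cq$ when $\|u\|$ is large. Since $k\ge3$, we also have $p=qm\{1+O(\|u\|^{-3})\}$ uniformly on bounded sets. The region $\{U\le\alpha\}$ therefore lies in a fixed ball for large $\|u\|$.

Write $c=c_\alpha$ and $\gamma(u)=-(d-2)u/\|u\|^2$. On a fixed ball, $m$ is a smooth function of $(t,\gamma)$ near $\gamma=0$, and $m=1+\gamma\cdot t+O(\|\gamma\|^2)$. By the implicit function theorem, the superlevel set of $qm$ in this ball with mass $\alpha$ is $\{\|t\|\le r(\omega,\gamma)\}$ for a smooth function $r$. Its threshold is even in $\gamma$, so

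$$r(\omega,\gamma)=c+\kappa\,\omega\cdot\gamma+O(\|\gamma\|^2),\qquad \kappa=-\frac{c\,q(c)}{q'(c)}=\frac{1+c^2}{N}.$$

The region $\{U\le\alpha\}$ lies between the two sets $\{\|t\|\le r(\omega,\gamma)\pm C\|\gamma\|^3\}$. Because $m$ is harmonic and $m(0)=1$, the ball of radius $c$ also has $qm$-mass $\alpha$. Comparing the two masses gives

$$E_\omega F\{r(\omega,\gamma)\}=\alpha-f(c)\,c\kappa\|\gamma\|^2/d+O(\|\gamma\|^3).\tag{2}$$

Now condition on a large $\xi$. By (1), $u=\rho\xi-t$, so $\|u\|\ge\|\xi\|-1$ for all $t$. Coverage is thus in doubt only when $\|t\|=c+O(\|\xi\|^{-1})$. Let $\gamma_0$ and $\Gamma_0$ be the value and the Jacobian matrix of $\gamma$ at $\rho(c)\xi$. As $\gamma$ is homogeneous of degree $-1$, for such $t$ we have

$$\gamma(u)=\gamma_0-\frac{c}{1+c^2}(\|t\|-c)\gamma_0-c\,\Gamma_0\omega+O(\|\xi\|^{-3}).$$

Up to an error $O(\|\xi\|^{-3})$ in the radius, the event $U\le\alpha$ is therefore

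$$\|t\|\le r(\omega,\gamma_0)-\frac{\kappa^2c}{1+c^2}(\omega\cdot\gamma_0)^2-\kappa c\,\omega\cdot\Gamma_0\omega .$$

Apply $F$ and average over $\omega$. Since $\operatorname{tr}\Gamma_0=-\|\gamma_0\|^2$, the last term cancels the correction in (2), which leaves

$$P(U\le\alpha\,|\,\xi)=\alpha-\frac{(d-2)^2\,cf(c)}{dN^2\|\xi\|^2}+O(\|\xi\|^{-3}).$$

The event $\{\|\bar x_{n+1}-\mu\|\le\|\mu\|/2,\ s_{n+1}\le\sigma\lambda^{1/4}\}$ has probability $1-o(\lambda^{-1})$. On it $\|\xi\|\to\infty$ uniformly, and the expectation of $\lambda\|\xi\|^{-2}$ over it tends to $N/\{n(n+1)\}$. The result follows. □

### 2.2 The price of improvement in dimensions one and two

When $d=1$, it is also customary to report equal-tailed intervals. These correspond to $U=|2\hat F(y|x_{(n)})-1|$, where $\hat F$ is the predictive distribution function. In this subsection and in Sect. 3, $U$ is either a level function or, if $d=1$, this equal-tailed function.

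Put $\psi(\alpha)=\frac12\log(1+c_\alpha^2)$, and define the *coverage deficit*

$$D(\mu,\sigma)=\int_0^1\{\alpha-P_{\mu,\sigma}(U\le\alpha)\}\,\mathrm d\psi(\alpha)=E_{\mu,\sigma}\{\psi(U)-\log\rho\}\in(-\infty,\infty].\tag{3}$$

Since $\psi$ is increasing, $D\le0$ when all the regions have at least nominal coverage.

**Theorem 2** *Let $d\in\{1,2\}$, $n\ge2$ and $\sigma_0>0$. Suppose that $\Delta(\mu,\sigma)\ge0$ for all $\mu$ and all $\sigma<\sigma_0$. Then*

$$\int_0^{\sigma_0}\!\!\int_{\mathbb R^d}\Delta(\mu,\sigma)\,\mathrm d\mu\,\frac{\mathrm d\sigma}{\sigma}\ \le\ \int_{\mathbb R^d}\max\{D(\mu,\sigma_0),0\}\,\mathrm d\mu .$$

*If the right-hand side is zero, then $\hat p=\hat p_R$ almost everywhere.*

No invariance, smoothness or Bayesian form is assumed for $\hat p$. If $d\le2$ and $\hat p$ dominates $\hat p_R$, then for every $\sigma$ there are a mean and a level at which $\hat p$ undercovers. For $d=1$, the equal-tailed case shows that $\hat p_R$ is also admissible among the densities for which $\hat F(Y|X_{(n)})$ is uniform under every parameter.

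### 2.3 Improved prediction with exact coverage

Let $d\ge3$. Put $z=\sqrt k\,t$, and let $\tilde F$ and $\tilde f$ be the distribution function and density of $\|z\|$. Fix $b>0$ and a smooth function $\eta:(0,\infty)\to[0,1]$ that has compact support and is not identically zero. For $\delta>0$ define

$$g(w)=\frac{a\,w}{b+\|w\|^2},\qquad a=\frac{(d-2)kN}{(N+2)^2},\qquad \zeta=\delta\sqrt k\,\xi ,$$

and consider the regions

$$A_c(x_{(n)})=\left\{y:\ \tilde F(\|z\|)\le\tilde F(c)-\delta\,\eta(c)\tilde f(c)\,\omega\cdot g(\zeta)\right\},\qquad c>0.\tag{4}$$

The point $y=\bar x$ is assigned to every $A_c$. These regions are Student balls deformed toward the origin. The deformation depends on $y$ through $\zeta$.

**Theorem 3** *Let $d\ge3$. There is $\delta_0>0$, depending only on $d$, $b$ and $\eta$, with the following property. For all $n\ge2$ and $0<\delta\le\delta_0$, the sets $A_c$ are the highest density regions, of predictive probability $\tilde F(c)$, of a predictive density $\hat p_C$, and*

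(i) *$\hat p_C$ is calibrated;*

(ii) *for every sample and every level, its region has volume at most that of the region of $\hat p_R$;*

(iii) *its risk gain satisfies $\Delta(\mu,\sigma)>0$ for all $(\mu,\sigma)$.*

*Moreover, if $\delta=\min\{\delta_0,(n+1)^{-1/2}\}$, then for fixed $\theta\in\mathbb R^d$ and $Z\sim N_d(0,I_d)$,*

$$\liminf_{n\to\infty}\ n\,\Delta(\sigma\theta/\sqrt n,\sigma)\ \ge\ E\{\eta(\chi_{d+2})\}\,\frac{(d-2)^2}{2}\,E\frac1{b+\|Z+\theta\|^2}.\tag{5}$$

We do not compute $\delta_0$, and the gain may be small when $n$ is small. For large $n$, however, (5) shows that exact coverage is compatible with a gain of the usual size. As $b\downarrow0$ and $\eta\uparrow1$, the bound tends to $\frac12(d-2)^2E\|Z+\theta\|^{-2}$. This is $n$ times the gain obtained, for known $\sigma$, by replacing $\bar x$ with the James–Stein estimator in the plug-in density.

Theorems 2 and 3 together answer the question of Sect. 1.

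**Corollary 1** *For each $n\ge2$, the following are equivalent: (a) $d\ge3$; (b) $\hat p_R$ is dominated by a conservative predictive density; (c) $\hat p_R$ is dominated by a calibrated predictive density.*

## 3 Proof of Theorem 2

In this section, $C$ denotes constants that depend only on $n$ and $d$.

### 3.1 A rearrangement inequality

For a positive integrable function $B$, let $B^*$ be its symmetric decreasing rearrangement (Lieb and Loss 2001, Sects. 3.3 and 3.4). The functions $B$ and $B^*$ are equimeasurable. The integral of $B$ over a set is at most the integral of $B^*$ over the centred ball of the same volume.

Let $K(v)\propto v^Ne^{-v^2/2}$ be normalized by $\int_0^\infty K(v)\,\mathrm dv/v=1$, and put $G(v)=\int_v^\infty K(v')\,\mathrm dv'/v'$. For fixed $s>0$ write

$$B_0(t)=q(t)K(s\rho)=Cs^Ne^{-s^2/2}e^{-s^2\|t\|^2/2},\qquad L=\psi(U),\qquad L_0=\log\rho .$$

The next lemma says that moving predictive mass toward the centre must raise the levels at which points are covered. It remains true, up to a quadratic error, when the weight $B_0$ is tilted.

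**Lemma 1** *Let $d\le2$, and let $p$ be an almost everywhere positive density with $U$ as in Sect. 2.2. Let $m$ be a positive continuous function such that, with $v=s\|t\|$,*

$$|\log m(0)|\le\epsilon,\qquad \left|\log\frac{m(t)}{m(0)}\right|\le\epsilon v(1+v),\qquad \frac{m(t)}{m(0)}\le(1+v)^5 .$$

*Then*

$$\int G(s\rho)(p-q)\,\mathrm dt\le\int B_0m\,(L-L_0)\,\mathrm dt+Ce^{\epsilon}\epsilon^2(1+s^{-1/2})s^ke^{-s^2/2}.$$

*Proof* Put $B=B_0m$, and first let $U$ be a level function. On $\{U\le\alpha\}$ with $\alpha<1$, the density $p$ is bounded away from zero. Also $p>0$ almost everywhere and $U$ is uniform under $p$. Hence the volume of $\{U\le\alpha\}$ is finite and increases continuously and strictly from $0$ to $\infty$.

Let $U^*$ be the radial function for which $\{U^*\le\alpha\}$ is the centred ball of this volume, and put $L^*=\psi(U^*)$. Then

$$\int_{\|t\|\le r}p\,\mathrm dt\le E_\omega U^*(r\omega),\qquad \int B^*L^*\,\mathrm dt\le\int BL\,\mathrm dt.\tag{6}$$

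The first inequality holds because a highest density region has the largest mass among sets of its volume. The second follows from $\int BL\,\mathrm dt=\int_0^1\int_{U>\alpha}B\,\mathrm dt\,\mathrm d\psi(\alpha)$.

In the equal-tailed case we instead set $U^*=U$, $L^*=L$ and $B^*=B$. Then (6) still holds, since $\int_{-r}^rp\,\mathrm dt\le\{U(r)+U(-r)\}/2$.

The function $\Phi=\psi^{-1}$ is the distribution function of $L_0$ under $q$. At $l=\log\rho(r)$,

$$\Phi'(l)=\frac{1+r^2}{r}f(r)=C(1-e^{-2l})^{(d-2)/2}e^{-kl}.$$

Since $d\le2$, the function $e^{kl}\Phi'(l)$ is nonincreasing. Hence, for $l$ on either side of $l_0$,

$$\Phi(l)-\Phi(l_0)\le\Phi'(l_0)\,\frac{1-e^{-k(l-l_0)}}{k}.$$

Together with the first part of (6), this gives

$$\begin{aligned}\int G(s\rho)(p-q)\,\mathrm dt&=\int_0^\infty K\{s\rho(r)\}\frac{r}{1+r^2}\left\{\int_{\|t\|\le r}p\,\mathrm dt-F(r)\right\}\mathrm dr\\&\le\frac1k\int B_0\left\{1-e^{-k(L^*-L_0)}\right\}\mathrm dt .\end{aligned}$$

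Write $\mathcal I(B)=\int\{B\log(B/B_0)-B+B_0\}\,\mathrm dt$. For all real $x$,

$$B_0(1-e^{-x})\le B^*x+B^*\log(B^*/B_0)-B^*+B_0 .$$

Moreover $\mathcal I(B^*)\le\mathcal I(B)$, because $\int B^*\|t\|^2\mathrm dt\le\int B\|t\|^2\mathrm dt$. The second part of (6) now yields

$$\int G(s\rho)(p-q)\,\mathrm dt\le\int B(L-L_0)\,\mathrm dt+\frac{\mathcal I(B)}k+\int(B-B^*)L_0\,\mathrm dt.\tag{7}$$

The last two terms do not involve $p$. Since $m\log m-m+1\le\frac12\max(m,1)(\log m)^2$, we have

$$\mathcal I(B)\le Ce^\epsilon\epsilon^2s^ke^{-s^2/2}.$$

The last term of (7) is zero in the equal-tailed case. Otherwise it equals

$$\int_0^\infty\left\{\int_{\|t\|\le r}(B^*-B)\,\mathrm dt\right\}\mathrm dL_0(r).$$

Let $B_1=m(0)B_0$. From $B^*\le B_1(r)+\{B^*-B_1(r)\}_+$ and equimeasurability, the inner integral is at most

$$\int_{\|t\|>r}\{B(t)-B_1(r)\}_+\mathrm dt+\int_{\|t\|\le r}\{B_1(r)-B(t)\}_+\mathrm dt .$$

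Fix $t$ and integrate over $r$ first. The integrand vanishes unless $B_1(r)$ lies between $B_1(t)$ and $B(t)$, and it is then at most $|B(t)-B_1(t)|$. These $r$ form an interval with endpoints $\|t\|$ and some $r'\ge0$, where

$$|s^2r'^2-v^2|\le2\,|\log\{m(t)/m(0)\}| .$$

Use $|\log(A'/A)|\le4|A'-A|A^{-3/4}A'^{-1/4}$ with $A=s^2+v^2$ and $A'=s^2+s^2r'^2$. It shows that the $\mathrm dL_0$-measure of the interval is at most $4s^{-1/2}v^{-3/2}|\log\{m(t)/m(0)\}|$. Since $|x-1|\le\max(x,1)|\log x|$, we obtain

$$\int(B-B^*)L_0\,\mathrm dt\le4e^\epsilon\epsilon^2s^{-1/2}\int B_0\,v^{1/2}(1+v)^7\,\mathrm dt\le Ce^\epsilon\epsilon^2s^{k-1/2}e^{-s^2/2}.$$

Substitution in (7) proves the lemma. □

### 3.2 Proof of Theorem 2

By rescaling we may take $\sigma_0=1$. The risk of $\hat p$ is finite for $\sigma<1$, so $p>0$ almost everywhere.

We first choose weights for $\mu$. For $j\ge4$ let

$$\pi_j(\mu)=(1+\|\mu\|^2)^{-1/j}\left(1+\frac{\|\mu\|^2}{j^{2j}}\right)^{-2},\qquad \epsilon_j(\mu)=\frac{1}{j(1+\|\mu\|^2)^{1/2}}+\frac1{(j^{2j}+\|\mu\|^2)^{1/2}}.$$

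Each $\pi_j$ is integrable, $\pi_j\uparrow1$, $\epsilon_j\le1$ and $\|\nabla\log\pi_j\|\le4\epsilon_j$. Because $d\le2$,

$$\int\pi_j\epsilon_j^2\,\mathrm d\mu\le\frac2{j^2}\int(1+\|\mu\|^2)^{-1-1/j}\mathrm d\mu+2j^{j(d-2)-2}\int\frac{\|x\|^{-2/j}}{(1+\|x\|^2)^3}\mathrm dx\le\frac Cj.\tag{8}$$

We drop the index $j$ for the moment. For $A\ge1$ we have $(A^2+\|\mu+x\|^2)^{1/2}\le(1+\|x\|)(A^2+\|\mu\|^2)^{1/2}$. Therefore $\epsilon(\mu+x)\le(1+\|x\|)\epsilon(\mu)$, and

$$\frac{\pi(\mu+x)}{\pi(\mu)}\le(1+\|x\|)^5,\qquad\left|\log\frac{\pi(\mu+x)}{\pi(\mu)}\right|\le4\epsilon(\mu)\|x\|(1+\|x\|).\tag{9}$$

Let $\mathcal N_\sigma$ be the density of $N_d\{0,\sigma^2I_d/(n+1)\}$ and let $\bar\pi=\pi*\mathcal N_1$. Averaging these bounds shows that $\bar\pi$ satisfies the first inequality of (9), that $|\log(\bar\pi/\pi)|\le C\epsilon$, and that $\|\nabla\log\bar\pi\|\le C\epsilon$. By (1), Lemma 1 thus applies to

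$$m(t)=\bar\pi(\bar x_{n+1})/\pi(\bar x),\tag{10}$$

with $C\epsilon(\bar x)$ in place of $\epsilon$.

Describe the sample by $\bar x$, $s$ and the direction of its residual vector. This direction is uniformly distributed and independent of $(\bar x,s,y)$. Let $\nu$ be the product of its law with $\mathrm d\bar x\,\mathrm ds/s$. The joint density of the sample and $t$ with respect to $\mathrm d\nu\,\mathrm dt$ is

$$\mathcal N_\sigma(\bar x_{n+1}-\mu)\,q(t)\,K(s\rho/\sigma).\tag{11}$$

Write $\mathbb E=\int_0^1\!\int E_{\mu,\sigma}(\cdot)\,\mathrm d\mu\,\mathrm d\sigma/\sigma$. For a nonnegative function $\Psi$ of the observations alone, (11) gives

$$\mathbb E\Psi=\iint\Psi\,q\,G(s\rho)\,\mathrm dt\,\mathrm d\nu .$$

For $0<\beta<1$ put

$$h=\pi(\mu)\sigma^\beta,\qquad W=\min(s,1)^\beta,\qquad\Lambda=\pi(\bar x)W/h .$$

With $\phi(x)=x-1-\log x\ge0$, we have the identity

$$\log(p/q)+\phi(\Lambda p/q)=\Lambda(p/q-1)+\phi(\Lambda).$$

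Multiplying by $h$ and applying $\mathbb E$ gives

$$\int_0^1\!\!\int h\Delta\,\mathrm d\mu\frac{\mathrm d\sigma}\sigma+\mathbb E\{h\phi(\Lambda p/q)\}=\int\pi(\bar x)W\!\int G(s\rho)(p-q)\,\mathrm dt\,\mathrm d\nu+\mathbb E\{h\phi(\Lambda)\}.\tag{12}$$

To justify this step, note that the first integral on the right converges absolutely, since $G(s\rho)\le G(s)$ and $\int\pi(\bar x)WG(s)\,\mathrm d\nu<\infty$. The second is finite by (13) below. Hence $h\log(p/q)$ has an integrable positive part, and it is integrable because $\Delta\ge0$.

For $\sigma<1$, (9) gives $\Lambda\le(1+\|\bar x-\mu\|)^5(1+s/\sigma)$ and

$$|\log\Lambda|\le4\epsilon(\mu)\|\bar x-\mu\|(1+\|\bar x-\mu\|)+\beta|\log(s/\sigma)| .$$

Since $\phi(\Lambda)\le\frac12\max(\Lambda,1)(\log\Lambda)^2$, we get $E_{\mu,\sigma}\phi(\Lambda)\le C\{\sigma^2\epsilon(\mu)^2+\beta^2\}$. Thus

$$\mathbb E\{h\phi(\Lambda)\}\le C\int\pi\epsilon^2\,\mathrm d\mu+C\beta\int\pi\,\mathrm d\mu.\tag{13}$$

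Next apply Lemma 1, with (10), to the first term on the right of (12). The error in the lemma is integrable against $\mathrm ds/s$ because $k\ge1$. By (11) with $\sigma=1$, that term is at most

$$\int\pi(\mu)E_{\mu,1}\{W(L-L_0)\}\,\mathrm d\mu+C\int\pi\epsilon^2\,\mathrm d\mu .$$

As $L\ge0$ and $W\le1$, (3) gives

$$E_{\mu,1}\{W(L-L_0)\}\le D(\mu,1)+E_{0,1}\{(1-W)L_0\},$$

and the last expectation tends to zero as $\beta\to0$.

Now let $\beta\to0$ and then $j\to\infty$ in (12). Both $h$ and $\Lambda$ tend to one. By (8), (13) and Fatou's lemma,

$$\int_0^1\!\!\int\Delta\,\mathrm d\mu\frac{\mathrm d\sigma}\sigma+\mathbb E\,\phi(p/q)\le\int\max\{D(\mu,1),0\}\,\mathrm d\mu .$$

Both terms on the left are nonnegative, and $\phi$ vanishes only at one. This proves both assertions. □

## 4 Proof of Theorem 3

In this section we work with $z$ and drop the tildes, so that $q$, $F$ and $f$ refer to $z$. Then $\rho(c)=(1+c^2/k)^{1/2}$. Put $\ell(c)=c/(k+c^2)$, so that

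$$\rho'=\ell\rho,\qquad q'=-N\ell q .$$

Let $V_0(c)$ be the volume of the ball of radius $c$. It satisfies $f=qV_0'$ and $cV_0'=dV_0$. With $w=\delta\sqrt k\,u$, which depends only on $x_{(n)}$, (1) becomes

$$\zeta=(w+\delta z)/\rho(\|z\|).\tag{14}$$

Write $\langle w\rangle=(1+\|w\|^2)^{1/2}$. Let $I\subset(0,\infty)$ be a compact interval whose interior contains the support of $\eta$.

All $O$-bounds below are uniform in $n$, $w$, $\omega$ and small $\delta$, for radii in a fixed compact subset of $(0,\infty)$. Uniformity in $n$ holds because, as $n\to\infty$, we have $a\to d-2$, while $q$ tends to the standard normal density and $\rho\to1$, locally uniformly with all derivatives.

### 4.1 Volumes of the regions

Let $V(c,w)$ be the volume of $A_c$ in the $z$ coordinates. With the operator $\mathcal E=w\cdot\nabla_w$, define

$$H(c,w)=\frac{\eta(c)}{\rho(c)}\operatorname{div}g(w)-\frac{\eta(c)^2}{2k\rho(c)^2}(N-\mathcal E)\|g(w)\|^2 .$$

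**Lemma 2** *For small $\delta$, we have $A_c=\{\|z\|\le r_\omega(c)\}$. Here $r_\omega$ is an increasing diffeomorphism of $(0,\infty)$ that is the identity off the support of $\eta$, and $r_\omega(c)=c+O(\delta)$. Moreover,*

$$V(c,w)=V_0(c)-\delta^2V_0(c)H\{c,w/\rho(c)\}+\eta(c)\,\mathcal R(c,w),\tag{15}$$

*where $\mathcal R$ and its first two derivatives in $c$ are $O(\delta^3\langle w\rangle^{-2})$ on $I$.*

*Proof* Put $h(r)=\omega\cdot g\{(w+\delta r\omega)/\rho(r)\}$. The derivatives of $g$ of order $i$ at $x$ are $O(\langle x\rangle^{-1-i})$. Hence $h$ and each of its derivatives are $O(\langle w\rangle^{-1})$ on compact sets. Also $h$ is bounded on $(0,\infty)$. By (14), the point $r\omega$ lies in $A_c$ exactly when

$$F(r)+\varepsilon f(c)h(r)\le F(c),\tag{16}$$

with $\varepsilon=\delta\eta(c)$.

For the moment, treat $\varepsilon$ as a free small parameter and let $c\in I$. Equality in (16) can hold only near $r=c$, and there the left-hand side is strictly increasing. Thus (16) is equivalent to $r\le r(c,\varepsilon)$. By the implicit function theorem, $r(c,\varepsilon)$ is a smooth function of $(c,\varepsilon/\langle w\rangle)$ with uniformly bounded derivatives, and $r(c,0)=c$. Therefore $r_\omega(c)=r\{c,\delta\eta(c)\}$ satisfies $r_\omega-c=O(\delta)$ and $r_\omega'=1+O(\delta)$. This gives the first assertion.

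As a function of $F$, the volume $V_0$ has first derivative $1/q$ and second derivative $N\ell/(qf)$. Taylor's formula in $\varepsilon$ then gives

$$V_0\{r(c,\varepsilon)\}=V_0-\varepsilon V_0'h+\tfrac12\varepsilon^2V_0'\{(h^2)'+N\ell h^2\}+\varepsilon^3\langle w\rangle^{-3}M(c,\varepsilon).$$

The functions on the right are evaluated at $c$, and $M$ is bounded together with its derivatives. Expanding $h$ in $\delta$ and using $E_\omega\omega=0$ and $E_\omega\omega\omega^\top=I_d/d$, we find

$$E_\omega h=\frac{\delta c}{d\rho}(\operatorname{div}g)(w/\rho)+O(\delta^2\langle w\rangle^{-3}),\qquad E_\omega h^2=\frac{\|g(w/\rho)\|^2}{d}+O(\delta\langle w\rangle^{-3}).$$

These error bounds persist after differentiation in $c$. On functions of $w/\rho(c)$, the derivative in $c$ acts as $-\ell\mathcal E$. Averaging over $\omega$ and setting $\varepsilon=\delta\eta(c)$ yields (15), since $\ell/c=1/(k\rho^2)$. □

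**Lemma 3** *Both $H$ and $N^{-1}(N-\mathcal E)H$ are at least*

$$\frac{(d-2)\,a\,\eta(c)}{2\rho(c)\,(b+\|w\|^2)}.$$

*Proof* Put $P=1/(b+\|w\|^2)$ and $Q=\|w\|^2P\in[0,1)$. The function $\operatorname{div}g=aP(d-2Q)$ decreases in $\|w\|$, so

$$N^{-1}(N-\mathcal E)\operatorname{div}g\ \ge\ \operatorname{div}g\ \ge\ a(d-2)P .$$

Next, $\|g\|^2=a^2PQ$, $\mathcal EP=-2PQ$ and $\mathcal EQ=2Q(1-Q)$. Hence

$$\begin{aligned}(N-\mathcal E)(PQ)&=PQ(N-2+4Q)\le(N+2)P,\\(N-\mathcal E)^2(PQ)&=PQ\{(N-2+4Q)^2-8Q(1-Q)\}\le(N+2)^2P.\end{aligned}$$

Since $\eta/\rho\le1$, both quantities in the lemma are at least

$$\frac{a\eta P}{\rho}\left\{d-2-\frac{a(N+2)^2}{2kN}\right\}=\frac{(d-2)a\eta P}{2\rho}.\qquad\square$$

### 4.2 Proof of Theorem 3

Define $\tau(z)=r_\omega^{-1}(\|z\|)$, so that $A_c=\{\tau\le c\}$. With primes denoting derivatives in $c$, let $\hat p_C$ correspond to

$$p(z)=\frac{f(\tau)}{V'(\tau,w)}=q(\tau)\,\frac{V_0'(\tau)}{V'(\tau,w)}.\tag{17}$$

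Then $\int_{A_c}p\,\mathrm dz=\int_0^c(f/V')\,\mathrm dV=F(c)$, so $p$ is a density.

By (15), $V'/V_0'-1$ and its derivative are $O(\delta^2)$ on $I$ and vanish off $I$. Since $q'$ is negative and bounded away from zero on $I$, the function $f/V'$ is strictly decreasing for small $\delta$. The sets $A_c$ are therefore the highest density regions of $p$, and $U=F(\tau)$ is a level function.

Given $\zeta$, the variables $F(\|z\|)$ and $\omega$ are independent and uniformly distributed. For small $\delta$, the right-hand side of the inequality in (4) lies in $(0,1)$. Consequently

$$P_{\mu,\sigma}(\tau\le c\,|\,\zeta)=E_\omega\{F(c)-\delta\eta(c)f(c)\,\omega\cdot g(\zeta)\}=F(c).$$

This proves (i). Part (ii) follows from (15) and Lemma 3, because the term in $H$ dominates the remainder for small $\delta$.

It remains to bound the risk gain. By (i), $\tau$ and $\|z\|$ have the same distribution, so $E\log q(\tau)=E\log q(\|z\|)$. From (17) and $-\log x\ge1-x$,

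$$\Delta=-E_{\mu,\sigma}\log\frac{V'(\tau,w)}{V_0'(\tau)}\ \ge\ E_{\mu,\sigma}\left\{1-\frac{V'(\tau,w)}{V_0'(\tau)}\right\}.\tag{18}$$

Put

$$J(c,w)=\frac1{V_0'(c)}\,\frac{\partial}{\partial c}\Big[V_0(c)H\{c,w/\rho(c)\}\Big].$$

This function vanishes for $c\notin I$, and its first derivatives in $(c,w)$ are $O(\langle w\rangle^{-2})$. If $\|z\|\notin I$, the last integrand in (18) is zero. If $\|z\|\in I$, then $\tau=\|z\|+O(\delta)$ and, by (14), $w=\rho(\|z\|)\zeta+O(\delta)$. In both cases (15) shows that the integrand equals

$$\delta^2J\{\|z\|,\rho(\|z\|)\zeta\}+O(\delta^3\langle\zeta\rangle^{-2}).$$

Condition on $\zeta$, which is independent of $z$. Integration by parts, with $q'=-N\ell q$, gives

$$\begin{aligned}\int_0^\infty f(c)\,J\{c,\rho(c)\zeta\}\,\mathrm dc&=\int_0^\infty q\left[\frac{\partial}{\partial c}\{V_0H(c,\zeta)\}-\ell V_0\,\mathcal EH(c,\zeta)\right]\mathrm dc\\&=\int_0^\infty q\,\ell\,V_0\,(N-\mathcal E)H(c,\zeta)\,\mathrm dc .\end{aligned}$$

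Write $\eta_n=\int_0^\infty N\ell qV_0\,\eta/\rho\,\mathrm dc>0$. By Lemma 3 and (18),

$$\Delta(\mu,\sigma)\ge\delta^2\left\{\frac{(d-2)a\eta_n}{2}-C\delta\right\}E_{\mu,\sigma}\frac1{b+\|\zeta\|^2},\tag{19}$$

where $C$ depends only on $d$, $b$ and $\eta$.

As $n\to\infty$, the function $N\ell qV_0$ tends to the density of $\chi_{d+2}$, so $a\eta_n\to(d-2)E\eta(\chi_{d+2})>0$. Hence $\inf_{n\ge2}a\eta_n>0$, and (19) proves (iii) for a sufficiently small $\delta_0$.

Finally, let $\delta=(n+1)^{-1/2}$ and $\mu=\sigma\theta/\sqrt n$. Then $n\delta^2\to1$, and $\zeta=\sqrt{nk}\,\bar x_{n+1}/s_{n+1}$ converges in distribution to $Z+\theta$. Thus (19) gives (5). □
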